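# A short proof of the limit theorem for a projection-based test of heterogeneous treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the limiting null distribution of the test of Zhou, Guo and Zhu (2020), which checks whether a conditional average treatment effect depends on only some of the covariates. Apart from its diagonal, the test statistic is the squared norm of a sum that is linear in the residuals. One second-moment calculation for this sum and the central limit theorem in a Hilbert space give all four terms of the limit, and also the behavior under alternatives. The original argument takes for granted that the kernel smoother has a stable denominator and a negligible bias. We make both conditions explicit and prove that, given the first, the second is necessary and sufficient for the stated limit. An example shows that the theorem is false without it.

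*Keywords:* Hilbert space, Projection-based test, Smoothing bias, Treatment effect.

## 1. Introduction

In this paper, we revisit a model checking problem for treatment effects. Each individual has a binary treatment $D$, potential outcomes $Y(0)$ and $Y(1)$, an observed outcome $Y=Y(D)$, and covariates $W=(X,Z)\in\mathbb R^p\times\mathbb R^q$. Write $\pi(W)=E(D\mid W)$ for the propensity score. Two standard conditions identify the conditional average treatment effect.

- Assumption 1 (Unconfoundedness): given $W$, the pair $(Y(0),Y(1))$ is independent of $D$.
- Assumption 2 (Common support): $c<\pi(W)<1-c$ for a constant $c>0$.

The question is whether $Z$ can be left out:
$$H_0:\quad E[Y(1)-Y(0)\mid W]=E[Y(1)-Y(0)\mid X]\quad\text{almost surely}.$$

Zhou, Guo and Zhu (2020), henceforth ZGZ, proposed a pairwise distance-based statistic $T_n$ for $H_0$. Their main theorem gives the weak limit of $nT_n$ under the null. They split each residual into three parts, multiply out, and treat the products in five propositions. This requires U-statistics of orders up to four, the limit theorem for degenerate U-statistics, and uniform rates for kernel regression. Six more propositions cover the alternatives.

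We know of no other proof for this statistic, but related statistics have been studied. Writing a test statistic as a squared $L^2$ norm goes back to Bierens (1982). Delgado and González Manteiga (2001) linearized a process of density-weighted kernel residuals by U-process methods.

The work closest to ours is Diz-Castro, Febrero-Bande and González-Manteiga (2025). They analyze a significance test through the squared norm of a Hilbert-valued U-statistic, and obtain a Gaussian vector shifted by the smoothing bias. Their statistic avoids random denominators by density weighting and has no estimated propensity score. Their theorem asks for a smooth conditional kernel mean and a density vanishing at the boundary, so it does not apply here. Escanciano (2026) obtains Hilbert space limits for orthogonalized, cross-fitted statistics under rate conditions on the nuisance estimators.

We share the squared-norm viewpoint with these papers, and we borrow three other ideas.

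- The projection of a double sum whose kernel depends on $n$ is as in Powell, Stock and Stoker (1989).
- The form of the correction for an estimated regression is that of Newey (1994).
- The use of approximation in mean in place of smoothness is familiar from Devroye and Wagner (1980).

The simplification comes from linearizing before squaring, and from doing so for an *arbitrary square integrable response*. If the smoother is centered at its population version, this needs only variances and no Taylor expansion in the covariates. One proposition then handles the outcome, its derivative in the propensity parameter, and the departure from the null.

The statement in ZGZ needs two repairs. First, its constants contain the bandwidth, so they must be read as limits, which we compute. Second, its listed assumptions do not imply two properties of the smoother on which its proof relies, and read literally the theorem is false. We prove the full conclusion under weaker forms of those two properties.

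Section 2 rewrites the statistic and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the Appendix and use no result of ZGZ.

## 2. The test statistic representation

Let $\pi(W)=\pi(W,r_0)$ with $r_0\in\mathbb R^d$, and let $\hat r$ maximize $\prod_i\ell_i(r)$, where
$$\ell_i(r)=D_i\pi(W_i,r)+(1-D_i)\{1-\pi(W_i,r)\}.$$
The inverse probability weighted outcome and its estimate are
$$Y_i^*=\frac{(2D_i-1)Y_i}{\ell_i(r_0)},\qquad \hat Y_i^*=Y_i^*\,\frac{\ell_i(r_0)}{\ell_i(\hat r)}.$$
Put $g(X)=E(Y^*\mid X)$, $e=Y^*-g(X)$ and $u=Y^*-E(Y^*\mid W)$. Assumptions 1 and 2 give $E(Y^*\mid W)=E[Y(1)-Y(0)\mid W]$, so $H_0$ says that $e=u$.

For a kernel $\mathcal K$ and a bandwidth $h$, let $\mathcal K_h=h^{-p}\mathcal K(\cdot/h)$ and
$$\hat f(X_i)=\frac1{n-1}\sum_{j\ne i}\mathcal K_h(X_j-X_i),\qquad w_{ij}=\frac{\mathcal K_h(X_j-X_i)}{(n-1)\hat f(X_i)}.$$
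Define the residual map $(My)_i=y_i-\sum_{j\ne i}w_{ij}y_j$, and set $\hat e=M\hat Y^*$. The statistic of ZGZ is
$$T_n=\frac1{n(n-1)}\sum_{i\ne j}\hat e_i\hat e_j\mathcal B_{ij},\qquad \mathcal B_{ij}=(1+\|W_i-W_j\|^2)^{-1/2}.$$

Let $\Lambda$ be the law of $\tau\omega$, where $\tau\sim N(0,1)$ and $\omega\sim N(0,I_{p+q})$ are independent. In the separable Hilbert space $\mathcal H=L^2(\Lambda)$, define
$$\phi(w)(t)=\cos(t^\top w)+\sin(t^\top w),\qquad \phi_i=\phi(W_i).$$
Since $\Lambda$ is symmetric,
$$\langle\phi_i,\phi_j\rangle=\int\cos\{t^\top(W_i-W_j)\}\,d\Lambda(t)=E_\tau\, e^{-\tau^2\|W_i-W_j\|^2/2}=\mathcal B_{ij}.$$
In particular $\|\phi_i\|=1$, and therefore
$$(n-1)T_n=\|S_n\|^2-\frac1n\sum_i\hat e_i^2,\qquad S_n=\frac1{\sqrt n}\sum_i\hat e_i\phi_i.\tag{1}$$

We also write
$$m(X)=E\{\phi(W)\mid X\},\qquad \psi=\phi(W)-m(X).$$
Apart from its bias, the only effect of estimating $g$ will be to replace $\phi$ by $\psi$.

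## 3. Asymptotic properties

The remaining assumptions of ZGZ are the following.

- Assumption 3 (Sampling): the $n$ observations are i.i.d.
- Assumption 4 (Distribution): on the support $\Omega$ of $X$, its density $f$ lies between two positive constants and is of class $C^s$, and $g$ is of class $C^1$.
- Assumption 5 (Moments): $u$ and $\eta$ (defined below) have finite fourth moments, and $W$ has a finite second moment.
- Assumption 6 (Kernel): $\mathcal K$ is bounded, integrable, symmetric, of class $C^s$ and of order $s$, with $\int\mathcal K=1$.
- Assumption 7 (Bandwidth): $h\to0$, $nh^{2p}\to\infty$ and $nh^{2s}\to0$.
- Assumption 8 (Propensity score estimator): $\pi(W,r)$ stays away from zero, and its first two derivatives in $r$ are bounded and continuous.

Let $Q=\nabla\log\ell(r_0)$ be the score, which is bounded and satisfies $E(Q\mid W)=0$. Put
$$\Sigma=E(QQ^\top),\qquad R=\Sigma^{-1}Q,\qquad \bar Y=-Y^*Q,\qquad \eta=\bar Y-E(\bar Y\mid X).$$
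These agree with the definitions in ZGZ. They quote the asymptotic normality of $\hat r$, which presupposes a regular likelihood problem. We read Assumption 8 in the same way: $r_0$ is an interior point, $\Sigma$ is nonsingular and $\hat r$ is consistent.

The population versions of the two smoothers are
$$f_h(x)=E\,\mathcal K_h(X-x),\qquad g_h(x)=E\{\mathcal K_h(X-x)g(X)\}/f_h(x).$$
The two conditions announced in Section 1 are as follows.

- (C1) (Denominator): $\inf_\Omega|f_h|\ge c_0>0$ for all large $n$.
- (C2) (Bias): $b_n:=\sqrt n\,E[\{g(X)-g_h(X)\}\phi(W)]\to0$ in $\mathcal H$.

ZGZ replace $1/\hat f$ by $1/f$ throughout and use rates that are uniform over $\Omega$; see the proofs of their Propositions 1 and 4. Condition (C1) is weaker than uniform consistency of $\hat f$ on $\Omega$. It holds, for example, if $\mathcal K\ge0$, $\mathcal K(0)>0$ and $\Omega$ is compact and convex.

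For the bias, their proof of Proposition 1 asserts the bound in part (b) of the next lemma.

**Lemma 1.** *Under Assumptions 1–8 and (C1), each of the following implies (C2).*

*(a) $E|g(X)-g_h(X)|=O(h^s)$.*

*(b) $\max_i|g(X_i)-\sum_{j\ne i}w_{ij}g(X_j)|=O_p(h^s)$.*

*(c) $\mathcal K$ has compact support, $\Omega$ is convex, $g\in C^s(\Omega)$, and the derivatives of $g$ of orders $1,\dots,s-2$ vanish on $\partial\Omega$. The last requirement is empty when $s=2$.*

### 3.1. Asymptotic behavior under the null hypothesis

With $\chi=(e,W)$, define
$$\begin{aligned}L(\chi_1,\chi_2)&=e_1e_2\langle\psi_1,\psi_2\rangle,&\bar H_1&=E(\eta_2\langle\phi_2,\psi_1\rangle\mid W_1),\\ A&=E(\eta_1\eta_2^\top\mathcal B_{12}),&\mu^*&=E\{e^2(\|\psi\|^2-1)\}.\end{aligned}\tag{2}$$
Let $F$ be the law of $\chi$. Let $\lambda_k$ be the nonzero eigenvalues of the integral operator on $L^2(F)$ with kernel $L$, and let $\varphi_k$ be corresponding orthonormal eigenfunctions.

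**Theorem 1.** *Suppose that Assumptions 1–8, (C1) and $H_0$ hold. If (C2) holds, then*
$$nT_n\xrightarrow{\mathcal D}\sum_k\lambda_k(U_k^2-1)+2\nu_1^\top\nu_2+\nu_1^\top A\nu_1+\mu^*.\tag{3}$$
*Here $(U_k)_k$, $\nu_1$ and $\nu_2$ are jointly Gaussian and centered, with the covariances of $(\varphi_k(\chi_1))_k$, $R_1$ and $e_1\bar H_1$. In particular the $U_k$ are independent standard normal variables, $\nu_1\sim N(0,\Sigma^{-1})$, and $\nu_2\sim N(0,E(e_1^2\bar H_1\bar H_1^\top))$.*

*Conversely, (3) implies (C2).*

**Remark 1.** The matrix $A$ is that of ZGZ. Their formulas for $L$, $\bar H_1$ and $\mu^*$ depend on $h$ and converge to (2) as $h\to0$; this is checked in Section A.2. The joint law of the Gaussian variables was left unspecified there.

**Remark 2.** From Assumptions 4–7 the proof uses only the bounds on $f$, the continuity of $g$, $Eu^2<\infty$, a bounded integrable symmetric kernel with integral one, $h\to0$ and $nh^{2p}\to\infty$. Smoothness and the order of the kernel matter only for checking (C2).

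### 3.2. Power study

Consider the alternatives
$$H_{1n}:\quad Y^*=g(X)+a_nH(W)+u,\qquad E(u\mid W)=0.$$
As in the calculations of ZGZ, the law of $(W,D,u)$ does not change with $n$. The quantities $\eta$ and (2) are computed at $a_n=0$.

- Assumption 9 (Alternatives): $0<EH(W)^2<\infty$ and $E\{H(W)\mid X\}=0$.

Put $H_i=H(W_i)$, $\theta=E(H_1\phi_1)$, $\mu_0=E(H_1H_2\mathcal B_{12})$ and $\alpha=E(H_1\eta_2\mathcal B_{12})$.

**Theorem 2.** *Suppose that Assumptions 1–9, (C1) and $H_{1n}$ hold. Then $\mu_0>0$ and the following are true.*

*(1) If $a_n=a>0$ is fixed, then $T_n\to a^2\mu_0$ in probability.*

*(2) If (C2) holds and $\sqrt n\,a_n\to\infty$, then $T_n/a_n^2\to\mu_0$ in probability.*

*(3) If (C2) holds and $a_n=n^{-1/2}$, then (3) holds with $\mu^*$ replaced by an $N(\mu^*+\mu_0,\sigma^2)$ variable that is jointly Gaussian with the others, where*
$$\sigma^2=4E(u^2\langle\theta,\psi\rangle^2)-4\alpha^\top\Sigma^{-1}\alpha.$$

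**Remark 3.** This variance corrects the one printed in Theorem 2 of ZGZ. There the smoothing correction has the opposite sign and the last term is $+\alpha^\top\Sigma^{-1}\alpha$. The coefficient $-4$ comes from the factor 2 in the cross term and from the correlation of $u$ with the score.

## 4. Two examples

In both examples $p=q=1$, the variables $X$, $Z$ and $D$ are independent, $Z\sim N(0,1)$, and $\pi(W,r)=r\in[1/4,3/4]$ with $r_0=1/2$. We take $s=4$, $h=n^{-1/6}$ and
$$\mathcal K(z)\propto(1-5z^2)(1-z^2)_+^5,$$
which is a $C^4$ kernel of order 4. Assumptions 1–8 and $H_0$ hold in both examples.

**Example 1 (The bias condition cannot be dropped).** Let $X$ be uniform on $[0,1]$, $Y(1)=X$ and $Y(0)=0$, so that $g(x)=x$. Put $k_j(t)=\int_{-t}^1z^j\mathcal K(z)\,dz$ for $0\le t\le1$, and $z_0=1/\sqrt5$.

At distance $th$ from an endpoint, $f_h=k_0(t)$. The function $k_0$ increases from $1/2$ on $[0,z_0]$ and decreases to $1$ on $[z_0,1]$, so (C1) holds. Moreover $g-g_h$ equals $-hk_1(t)/k_0(t)$ at $th$, takes the opposite value at $1-th$, and vanishes on $[h,1-h]$. Hence
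$$b_n=\sqrt n\,h^2\big[\kappa\{m(1)-m(0)\}+o(1)\big],\qquad \kappa=\int_0^1\frac{k_1}{k_0}.$$
Here $m(x)(t_1,t_2)=e^{-t_2^2/2}(\cos t_1x+\sin t_1x)$, so $m(1)\ne m(0)$.

We claim that $\kappa>0$. The function $k_1$ decreases on $[0,z_0]$, increases to $0$ on $[z_0,1]$, and has integral $\int_0^1z^2\mathcal K=0$. So it changes sign exactly once, at some $t_*<z_0$. Since $k_1(t_*)=0$,
$$1-k_0(t_*)=\int_{t_*}^1(1-z/z_0)\mathcal K(z)\,dz>0.$$
Thus $1/k_0-1/k_0(t_*)$ has the same sign as $k_1$, and
$$\kappa=\int_0^1k_1\{1/k_0-1/k_0(t_*)\}>0.$$

Therefore $\|b_n\|$ is of order $n^{1/6}$. By (1) and (A.2) below, $nT_n\to\infty$ in probability, although $H_0$ is true.

**Example 2 (Some condition on the denominator is needed).** Let $X$ be uniform on $\bigcup_{k\ge1}[2k,2k+k^{-4}]$, $Y(1)=1$ and $Y(0)=0$. The intervals with $k>n^{3/10}$ have total probability of order $n^{-9/10}$, so one of them is occupied with probability tending to one. The probability that one of them contains two observations is at most $n^2\sum_{k>n^{3/10}}k^{-8}\to0$. Hence, with probability tending to one, some $\hat f(X_i)$ is zero and $T_n$ is undefined.

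## 5. Conclusion

The four terms of the null limit are the expansion of one squared Gaussian norm, less a constant. Estimating the regression centers the vectors $\phi_i$ given $X_i$, and estimating the propensity score adds a finite-dimensional Gaussian vector. A local alternative and the smoothing bias each add a deterministic shift. Example 1 shows that a higher-order kernel need not remove the second shift, because of the boundary of the support.

## Appendix

### A.1. Preliminaries and main proofs

Throughout, $C$ is a generic constant and $o_p$ refers to the norm. For a real or $\mathcal H$-valued function $a$ on $\Omega$, extended by zero, $\mathcal K_h*a$ is the usual convolution. By Assumption 4, convergence in $L^2(\Omega)$ is the same for Lebesgue measure and for the law of $X$. We use four standard facts.

**(F1)** If $\xi_i$ are i.i.d. centered elements of a separable Hilbert space with $E\|\xi_1\|^2<\infty$, then $n^{-1/2}\sum_i\xi_i$ converges in law to the centered Gaussian element with the same covariance (Bosq, 2000, Chapter 2).

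**(F2)** If $a_h\to a$ in $L^2(\Omega)$, then $\mathcal K_h*a_h\to a$ in $L^2(\Omega)$. Indeed,
$$\|\mathcal K_h*a_h-a\|_2\le\|\mathcal K\|_1\|a_h-a\|_2+\int|\mathcal K(z)|\,\|a(\cdot-hz)-a\|_2\,dz,$$
and translation is continuous in $L^2$. Also $\|\mathcal K_h*a\|_\infty\le\|\mathcal K\|_1\|a\|_\infty$.

**(F3)** If one factor converges in $L^2$, and the other is uniformly bounded and converges in probability, then their product converges in $L^2$. This follows from dominated convergence.

**(F4)** A convolution of two $L^2$ functions vanishes at infinity. Applied to $f_h=\mathcal K_h*f$, this shows that $\Omega$ is compact under (C1). Hence $g$ is bounded and $g(X)+u$ is square integrable.

Let $\Delta_i=\hat f(X_i)-f_h(X_i)$. Given $X_i$, it is an average of $n-1$ independent centered variables whose absolute values and variances are at most $Ch^{-p}$. Since $nh^p\ge\sqrt n$ eventually, this and Bernstein's inequality give
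$$E\Delta_i^2\le\frac C{nh^p},\qquad P\Big(\max_i|\Delta_i|>\frac{c_0}2\Big)\le2ne^{-nh^p/C}\to0.\tag{A.1}$$
We may therefore use $|\hat f(X_i)|\ge c_0/2$ in pointwise bounds. No expectation below contains $1/\hat f$.

Finally, let $O_i=(V_i,D_i,W_i)$ be i.i.d., where $V$ is any real response with $EV^2<\infty$. Put
$$v(X)=E(V\mid X),\quad \varepsilon=V-v(X),\quad v_h=\frac{\mathcal K_h*(fv)}{f_h},\quad \beta_h(V)=E[(v-v_h)(X)\phi(W)].$$
By (C1), (F2) and (F3), $v_h\to v$ in $L^2$. In particular $\beta_h(V)\to0$.

**Proof of Theorem 1.** We use two propositions, which are proved below under Assumptions 1–8 and (C1).

**Proposition 1.** *We have $n^{-1}\sum_i(MV)_i^2\to E\varepsilon^2$ in probability, and*
$$\frac1{\sqrt n}\sum_i(MV)_i\phi_i=\frac1{\sqrt n}\sum_i\varepsilon_i\psi_i+\sqrt n\,\beta_h(V)+o_p(1).$$

**Proposition 2.** *Let $\hat V_i=V_i\ell_i(r_0)/\ell_i(\hat r)$, and let $\Gamma_V=-E(\psi VQ^\top)$, a linear map from $\mathbb R^d$ to $\mathcal H$. Proposition 1 remains true with $M\hat V$ in place of $MV$ and $\varepsilon_i\psi_i+\Gamma_VR_i$ in place of $\varepsilon_i\psi_i$.*

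Take $V=Y^*$. Since $\psi$ and $\eta$ are centered given $X$, we have $\Gamma:=\Gamma_{Y^*}=E(\psi\eta^\top)=E(\phi\eta^\top)$. Under $H_0$ the pair $(e\psi,R)$ is centered. Let $(G,\nu_1)$ be the Gaussian element of $\mathcal H\times\mathbb R^d$ with the same covariance. Proposition 2 and (F1) give
$$S_n-b_n\xrightarrow{\mathcal D}\mathcal G:=G+\Gamma\nu_1,\qquad \frac1n\sum_i\hat e_i^2\xrightarrow{P}Ee^2.\tag{A.2}$$
Under (C2), identity (1) now yields
$$nT_n\xrightarrow{\mathcal D}\|\mathcal G\|^2-Ee^2=(\|G\|^2-Ee^2)+2\nu_1^\top\Gamma^*G+\nu_1^\top\Gamma^*\Gamma\nu_1.$$

It remains to identify the terms. We have $\Gamma^*\Gamma=A$ and $\Gamma^*\psi_1=\bar H_1$, so we set $\nu_2=\Gamma^*G$.

Define $J:\mathcal H\to L^2(F)$ by $Jx=\langle e\psi,x\rangle$. Then $JJ^*$ has kernel $L$, and $J^*J$ is the covariance operator of $G$. The vectors $x_k=J^*\varphi_k/\sqrt{\lambda_k}$ form an orthonormal eigenbasis of $J^*J$ on the orthogonal complement of its null space. With $U_k=\langle G,x_k\rangle/\sqrt{\lambda_k}$, the covariances are as stated, and
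$$\|G\|^2=\sum_k\lambda_kU_k^2,\qquad \sum_k\lambda_k=E(e^2\|\psi\|^2)=\mu^*+Ee^2.$$
This proves (3).

Conversely, assume (3). Then $\|S_n\|^2\to\|\mathcal G\|^2$ in law, so $b_n$ is bounded by (A.2). Let $b_*$ be a limit point of $\|b_n\|$, and pass to a subsequence along which $\|b_n\|\to b_*$ and $b_n\to b$ weakly. We have $\langle y_n,b_n\rangle\to\langle y,b\rangle$ whenever $y_n\to y$ in norm. Hence the extended continuous mapping theorem gives
$$\|S_n\|^2\xrightarrow{\mathcal D}\|\mathcal G\|^2+2\langle\mathcal G,b\rangle+b_*^2.$$
The two limit laws coincide, and comparing their means gives $b_*=0$. $\Box$

**Proof of Theorem 2.** The residuals are linear in $Y^*$, so we apply Proposition 2 to $g(X)+u$ and to $H(W)$ separately. For the latter, $v=v_h=0$ and $E(H_1\psi_1)=\theta$. Thus
$$S_n=\mathcal G_n+b_n+\sqrt n\,a_n\{\theta+o_p(1)\},\qquad \Big(\frac1n\sum_i\hat e_i^2\Big)^{1/2}=(Eu^2)^{1/2}+o_p(1)+O_p(a_n),$$
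where $\mathcal G_n\to\mathcal G$ in law. Since $b_n=o(\sqrt n)$ always holds and $\|\theta\|^2=\mu_0$, the first two parts follow from (1).

For the third part, the limit is $\|\mathcal G+\theta\|^2-Eu^2$. This is the null limit plus $\mu_0+2\langle\theta,\mathcal G\rangle$. We have $\Gamma^*\theta=\alpha$, and $E(Q\mid W)=0$ gives $E(u\psi Q^\top)=-\Gamma$. Hence
$$\operatorname{Var}\langle\theta,\mathcal G\rangle=E\big(u\langle\theta,\psi\rangle+\alpha^\top\Sigma^{-1}Q\big)^2=E(u^2\langle\theta,\psi\rangle^2)-\alpha^\top\Sigma^{-1}\alpha.$$

Finally, $\theta(t)=E[H(W)\{\cos(t^\top W)+\sin(t^\top W)\}]$ is continuous and $\Lambda$ has full support. If $\mu_0=0$, the even and odd parts of $\theta$ vanish everywhere. The signed measure $H\,dP_W$ then has zero Fourier transform, contrary to Assumption 9. $\Box$

**Proof of Proposition 1.** Put
$$\xi_{ij}=\frac{\mathcal K_h(X_j-X_i)\{V_j-v_h(X_i)\}}{f_h(X_i)},\qquad N_i=\frac1{n-1}\sum_{j\ne i}\xi_{ij}.$$
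The definition of $v_h$ gives $E(\xi_{ij}\mid O_i)=0$ exactly. Since $\sup_xE\,\mathcal K_h(X-x)^2\le Ch^{-p}$, we obtain
$$E\xi_{ij}^2\le Ch^{-p},\qquad EN_i^2\le C/(nh^p).$$

The weights $w_{ij}$ sum to one over $j$, so $\sum_jw_{ij}V_j-v_h(X_i)=N_if_h(X_i)/\hat f(X_i)$. Equivalently,
$$(MV)_i=\varepsilon_i+(v-v_h)(X_i)-N_i+\frac{N_i\Delta_i}{\hat f(X_i)}.\tag{A.3}$$
The second and third terms tend to zero in $L^2$, and the fourth is at most $|N_i|$ in absolute value. The first claim follows from the law of large numbers.

Now multiply (A.3) by $\phi_i/\sqrt n$ and sum over $i$.

*The second term* has mean $\sqrt n\,\beta_h(V)$ and variance at most $E(v-v_h)^2(X)\to0$.

*The fourth term* is $O_p\{\sqrt n/(nh^p)\}=o_p(1)$, because $E|N_i\Delta_i|\le C/(nh^p)$ by the Cauchy–Schwarz inequality.

*For the third term*, put $\gamma_h=fm/f_h$ and, for $i\neq j$,
$$\zeta_j=E(\xi_{ij}\phi_i\mid O_j)=V_j\,(\mathcal K_h*\gamma_h)(X_j)-\{\mathcal K_h*(v_h\gamma_h)\}(X_j).$$
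The differences $\xi_{ij}\phi_i-\zeta_j$ have mean zero given $O_i$, and also given $O_j$. Those belonging to different unordered pairs $\{i,j\}$ are therefore orthogonal, and
$$E\Big\|\frac1{\sqrt n}\sum_iN_i\phi_i-\frac1{\sqrt n}\sum_j\zeta_j\Big\|^2\le\frac{2E\xi_{12}^2}{n-1}\to0.$$

The functions $\gamma_h$ are uniformly bounded and tend to $m$ in $L^2$. By (F2) and (F3), $\zeta_j\to\{V_j-v(X_j)\}m(X_j)=\varepsilon_jm(X_j)$ in $L^2$. Both $\zeta_j$ and its limit are centered, so
$$E\Big\|\frac1{\sqrt n}\sum_j\{\zeta_j-\varepsilon_jm(X_j)\}\Big\|^2=E\|\zeta_1-\varepsilon_1m(X_1)\|^2\to0.$$
The first and third terms together thus give $n^{-1/2}\sum_i\varepsilon_i\{\phi_i-m(X_i)\}+o_p(1)$. $\Box$

**Proof of Proposition 2.** Let $\delta=\hat r-r_0$. By Assumptions 2 and 8, $\ell_i(r)\ge c/2$ on a fixed ball around $r_0$, and this ball contains $\hat r$ with probability tending to one. The likelihood equation then reads
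$$0=\frac1n\sum_iQ_i+\Big\{\frac1n\sum_i\int_0^1\nabla^2\log\ell_i(r_0+t\delta)\,dt\Big\}\delta.$$
The Hessians are bounded and continuous in $r$. By the law of large numbers and dominated convergence, the matrix in braces tends in probability to $E\nabla^2\log\ell(r_0)=-\Sigma$. Hence $\sqrt n\,\delta=n^{-1/2}\sum_iR_i+o_p(1)=O_p(1)$.

Taylor's formula in $r$ gives
$$\hat V_i=V_i-V_iQ_i^\top\delta+\rho_i,\qquad |\rho_i|\le C\|\delta\|^2|V_i|.$$
Apply Proposition 1 to each coordinate of $VQ$, and recall that $\beta_h\to0$. The second term then contributes $\{\Gamma_V+o_p(1)\}\sqrt n\,\delta$ to $n^{-1/2}\sum_i(M\hat V)_i\phi_i$, and its residuals have mean square $O_p(1/n)$.

For the remainder,
$$\sum_i|(M\rho)_i|\le C\|\delta\|^2\sum_i\Big\{|V_i|+\frac1{n-1}\sum_{j\ne i}|\mathcal K_h(X_j-X_i)V_j|\Big\}=O_p(1),$$
because each expression in braces has mean at most $CE|V|$. So the remainder affects neither claim. $\Box$

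### A.2. Verification of Lemma 1 and Remark 1

**Proof of Lemma 1.** Under (a), $\|b_n\|\le\sqrt n\,E|g(X)-g_h(X)|=O(\sqrt n\,h^s)\to0$.

Under (b), Proposition 1 with $V=g(X)$ gives $b_n=O_p(\sqrt n\,h^s)+o_p(1)$. Since $b_n$ is deterministic, it tends to zero.

Under (c), write
$$g_h(x)-g(x)=\frac1{f_h(x)}\int_\Omega\mathcal K_h(y-x)\{g(y)-g(x)\}f(y)\,dy.$$
If $x$ is farther than $Ch$ from $\partial\Omega$, Taylor's formula and the order of $\mathcal K$ make this $O(h^s)$, uniformly in $x$. The remaining points have measure $O(h)$, since $\Omega$ is compact and convex. Within distance $O(h)$ of the boundary $\nabla g=O(h^{s-2})$, so at these points the expression is $O(h^{s-1})$. Hence (a) holds. $\Box$

**Proof of Remark 1.** ZGZ express their constants through $\bar w_{ij}=\mathcal K_h(X_j-X_i)/f(X_i)$. For $t\ne i$,
$$E(\bar w_{ti}\phi_t\mid W_i)=m_h(X_i),\qquad E(\bar w_{it}\phi_t\mid W_i)=\tilde m_h(X_i),$$
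where $m_h=\mathcal K_h*m$ and $\tilde m_h=\{\mathcal K_h*(fm)\}/f$. Substituting $\mathcal B_{ij}=\langle\phi_i,\phi_j\rangle$ in their definitions gives
$$2\tilde{\mathcal B}_{ij}=\langle m_h(X_i),\phi_j\rangle+\langle\phi_i,m_h(X_j)\rangle,\qquad \bar{\mathcal B}_{ij}=\langle m_h(X_i),m_h(X_j)\rangle.$$
Their kernel $e_ie_j(\mathcal B_{ij}-2\tilde{\mathcal B}_{ij}+\bar{\mathcal B}_{ij})$ and their $\bar H_1$ are therefore those of (2), with $\phi-m_h(X)$ in place of $\psi$. Their $\mu^*$, as printed, equals
$$E\Big[e^2\Big\{-2\langle\phi,\tilde m_h(X)\rangle+\tfrac23\|m_h(X)\|^2+\tfrac13\big(\mathcal K_h*\langle m_h,m\rangle\big)(X)\Big\}\Big].$$

By (F2), $m_h$ and $\tilde m_h$ are uniformly bounded and tend to $m$ in $L^2$. By (F2) and (F3), their $L$ and $\bar H_1$ converge in $L^2$ to ours, and their $\mu^*$ tends to
$$E[e^2\{\|m(X)\|^2-2\langle\phi,m(X)\rangle\}]=E\{e^2(\|\psi\|^2-1)\}.\qquad\Box$$
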